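\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\nn}{\mathsf{n}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Block-structured ecosystems beyond diagonal stability]{Block-structured random ecosystems beyond diagonal stability: alternative stable states and, with immigration, universal dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

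\begin{abstract}
Clenet and Gueddari describe the equilibrium of a large Lotka--Volterra system with centered random interactions by fixed-point equations built on its variance and correlation profiles. They conjecture that, for general profiles, these equations have a unique solution which gives the abundance distribution. They also ask what feedback between several communities can produce. We show that both answers change at the threshold of diagonal stability. Uniformly below this threshold the conjecture is true, for possibly sparse and non-Gaussian matrices, under moment and degree conditions and with growth rates bounded above and below. Arbitrarily little above it, there are open sets of Gaussian block profiles for which the equations have as many solutions as one wishes, each describing a linearly stable, non-invadable equilibrium. Given an arbitrarily small positive immigration rate and any inward-pointing Lipschitz vector field on a $d$-dimensional cube, there are also such profiles for which $d$ communities follow approximate orbits of that field for all time. Cyclic dominance and chaotic itineraries are examples. In both constructions every interaction has mean zero, all species have the same growth rate, and the conclusions hold with probability tending to one as the number of species grows.
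\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations}

Whole communities of species can occupy alternative states, or replace one another in cycles. Models usually explain this by the average effect of one group on another. This article shows that no average effect is needed. The variances and reciprocal correlations of centered random interactions can take its place.

Random interaction matrices have been used in ecology since May \cite{may}. For the Lotka--Volterra (LV) model, physicists predict that weak interactions lead to a unique equilibrium, whose abundances follow a truncated Gaussian law with parameters given by self-consistent equations \cite{bunin,galla}. Stronger interactions are expected to lead to marginally stable states, disordered fluctuations or unbounded growth \cite{bbc,roy}, and cycles have been observed in simulations \cite{dj}. The equations were extended to structured matrices in \cite{barbier,poley}. Approximate Message Passing (AMP) made the equilibrium prediction rigorous for Gaussian symmetric matrices \cite{ahmn}, for symmetric matrices with a sparse variance profile \cite{hachem}, and for Gaussian elliptic matrices \cite{ghn1}. In these three works the equations have a single solution.

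Clenet and Gueddari \cite{cg} consider communities with their own variances and correlations, and treat the case of weak interactions. They leave two questions. The first is their Conjecture~2, which asserts that the description holds for general profiles. They identify existence and uniqueness of the solution as the missing step. The second is whether the feedback that they observe between stationary states can become a dynamical phenomenon, for instance a rock--paper--scissors cycle between three communities.

We answer the first question, and we answer the second for the model with immigration. The dividing line is the classical condition of diagonal, or Volterra--Lyapunov, stability. When this condition holds uniformly, the conjecture is true under the usual assumptions of AMP theory. When it may fail by an arbitrarily small margin, suitable Gaussian block profiles have arbitrarily many stable states. With a small positive immigration rate, suitable profiles approximately reproduce any prescribed inward-pointing Lipschitz flow on a cube.

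The last statement is in the tradition of Smale's theorem on competing species \cite{smale}. Realization theorems for neural and LV systems appear in \cite{vak,kv}, and LV systems with many stable states in \cite{hp}. In those works the individual coefficients are designed. Here only finitely many variances, correlations and community proportions are chosen, and the matrix is then drawn at random. The closest idea known to us comes from neuroscience. Beiran et al.\ \cite{beiran} show that the mean-field equations of low-rank networks with several Gaussian populations are universal approximators, with effective couplings modulated by the average gain of each population. In our construction the surviving fraction of a community plays the role of that gain. However, our matrix is centered and has full rank, no separation of time scales is assumed, and the estimates hold at finite dimension for all time.

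\subsection{Model and assumptions}

Products, quotients and functions of vectors are taken coordinatewise. The abundances of $n$ species obey
\begin{equation}\label{eq:LV}
\dot u=u\,(r-u+\Sigma u)+\lambda\one ,
\end{equation}
where $r\in(0,\infty)^n$ and $\lambda\ge0$. The model of \cite{cg} is the case $\lambda=0$. A small immigration rate $\lambda>0$ is customary in dynamical studies \cite{roy}, and we use it only in Theorem~\ref{thm:dyn} and its applications. For $\lambda=0$, the non-invadable equilibria are the solutions of
\[
u=(r+\Sigma u)_+ .
\]
An equilibrium is \emph{linearly stable} if all $n$ eigenvalues of the Jacobian of \eqref{eq:LV} there have negative real part.

The interactions are $\Sigma_{ij}=\sqrt{v_{ij}}\,X_{ij}$. The $X_{ij}$ are centered with unit variance. The pairs $(X_{ij},X_{ji})$, $i<j$, and the diagonal entries are independent, and $\E X_{ij}X_{ji}=\tau_{ij}$ for $i\ne j$. Any values $\tau_{ii}\in[-1,1]$ may be used. We write
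\[
V=(v_{ij}),\qquad \cV=(c_{ij}),\quad c_{ij}=\tau_{ij}\sqrt{v_{ij}v_{ji}} .
\]

Let $\Sym A=(A+A^\top)/2$, and define the \emph{stability index}
\[
\Lambda(\Sigma)=\inf_{D}\ \lambda_{\max}\big(\Sym(D\Sigma D^{-1})\big),
\]
where $D$ runs over positive diagonal matrices. Diagonal stability is the condition $\Lambda(\Sigma)<1$. For $\lambda=0$ it implies that there is a unique non-invadable equilibrium $u^\star$, which attracts every positive solution \cite{ta}.

We set $\mu^u=\frac1n\sum_i\delta_{u_i}$ and denote by $\boldsymbol d_2$ the quadratic Wasserstein distance. The Euclidean norm is $|\cdot|$. The variable $\xi$ is standard normal, with distribution function $\Phi$. ``With high probability'' means with probability tending to one as $n\to\infty$.

\subsection{Outline of the article}

Section~\ref{sec:main} states the results on alternative stable states (Theorem~\ref{thm:states}), on collective dynamics (Theorem~\ref{thm:dyn}) and on the conjecture (Theorem~\ref{thm:conj}). Section~\ref{sec:appl} gives three applications, and Section~\ref{sec:disc} discusses the limits of the results. Theorem~\ref{thm:conj} is proved in Appendix~\ref{app:conj}. Appendix~\ref{app:constr} constructs the profiles, and Appendices~\ref{app:states} and~\ref{app:dyn} prove Theorems~\ref{thm:states} and~\ref{thm:dyn}.

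\section{Main results}\label{sec:main}

\subsection{Model setup}

For $p\in\R_+^n$ put
\[
\gamma(p)_i=\PP(\sqrt{p_i}\,\xi+r_i\ge0),\qquad f(p)_i=\E(\sqrt{p_i}\,\xi+r_i)_+^2 .
\]
The fixed-point equations for $(\delta,p)\in(\R\setminus\{0\})^n\times\R_+^n$ are
\begin{equation}\label{eq:FP}
\delta=\one-\cV\,\frac{\gamma(p)}{\delta},\qquad p=V\,\frac{f(p)}{\delta^2}.
\end{equation}
This is the system of \cite[Conjecture~2]{cg}, whose unknown $\zeta$ equals $1/\delta-1$. A solution with $\delta>0$ predicts the abundance distribution
\[
\mu[\delta,p]=\frac1n\sum_{i=1}^n\mathcal L\Big(\frac{(\sqrt{p_i}\,\xi+r_i)_+}{\delta_i}\Big).
\]

In the \emph{Gaussian block model}, $r=\one$, the $X_{ij}$ are jointly Gaussian, and the species form communities $I_1,\dots,I_K$ of sizes $\alpha_kn$. The $\alpha_k$ are positive rationals, and $n$ runs over the integers that make these sizes integral. For $i\in I_k$ and $j\in I_l$ we have $v_{ij}=s_{kl}^2/n$ and $\tau_{ij}=\rho_{kl}$. Let $\mathcal P_K$ be the set of pairs $S=(s_{kl}^2)$, $R=(\rho_{kl})=R^\top$ with all $s_{kl}>0$ and all $|\rho_{kl}|<1$.

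For block-constant $(\delta,p)$, \eqref{eq:FP} reduces to the same system in dimension $K$, with matrices $(\alpha_ls_{kl}^2)$ and $(\alpha_l\rho_{kl}s_{kl}s_{lk})$. We call these the \emph{block equations}. They are those of \cite[Theorem~1]{cg}, with $p_k=\sigma_k^2$.

We observe the first $d$ communities in a unit of abundance $L$. For $m\in\R^d$, let
\[
\dist_L(u,m)^2=\sum_{k=1}^d\frac1{|I_k|}\sum_{i\in I_k}\Big(\frac{u_i}{L}-m_k\Big)^2 .
\]
When this is small, most species of community $k$, as well as their mean, have abundance close to $Lm_k$.

\subsection{Main results}

\begin{theorem}[Alternative stable states]\label{thm:states}
Let $\lambda=0$. Let $m^1,\dots,m^Q$ be distinct points of $(1,2)^d$, and let $\varepsilon>0$. There exist $K>d$, proportions $\alpha$, a number $L>0$ and a nonempty open set $\mathcal O\subset\mathcal P_K$ such that the Gaussian block model has the following properties for every $(S,R)\in\mathcal O$.
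\begin{enumerate}
\item The block equations have $Q$ distinct solutions $(\delta^a,p^a)$, $1\le a\le Q$, with $\delta^a>0$.
\item With high probability, $\Lambda(\Sigma)\le1+\varepsilon$, and \eqref{eq:LV} has linearly stable, non-invadable equilibria $u^1,\dots,u^Q$ with $\dist_L(u^a,m^a)\le\varepsilon$.
\item For each $a$, $\boldsymbol d_2\big(\mu^{u^a},\mu[\delta^a,p^a]\big)\to0$ in probability.
\end{enumerate}
\end{theorem}

A vector field $F$ on $[1,2]^d$ \emph{points inward} if $F_k>0$ where $m_k=1$ and $F_k<0$ where $m_k=2$. Up to an affine change of variables, every Lipschitz field on a compact subset of $\R^d$ is a restriction of such a field. An \emph{$\varepsilon$-orbit} of $F$ is a $C^1$ curve $m:\R_+\to[1,2]^d$ with $|m'-F(m)|\le\varepsilon$. For $a,x>0$ let
\[
\ent(a,x)=x-a-a\log(x/a)\ge0 .
\]

\begin{theorem}[Universal dynamics with immigration]\label{thm:dyn}
Let $F$ be an inward-pointing Lipschitz vector field on $[1,2]^d$, and let $0<\lambda\le\varepsilon$. There exist $K>d$, proportions $\alpha$, numbers $L,c,t_0>0$ and $t_\star\ge1/\varepsilon$, and a nonempty open set $\mathcal O\subset\mathcal P_K$ such that, for every $(S,R)\in\mathcal O$, the Gaussian block model has the following properties with high probability.
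\begin{enumerate}
\item $\Lambda(\Sigma)\le1+\varepsilon$.
\item There is a continuous map $u^\circ:[1,2]^d\to(0,\infty)^n$ with the following property. If $m_0\in[1,2]^d$ and $\frac1n\sum_i\ent(u_i^\circ(m_0),u_i(0))<c$, then the solution of \eqref{eq:LV} is global, and some $\varepsilon$-orbit $m$ with $m(0)=m_0$ satisfies
\begin{equation}\label{eq:track}
\sup_{t\ge0}\int_t^{t+1}\dist_L\big(u(s),m(s/t_\star)\big)^2\,ds\le\varepsilon^2 .
\end{equation}
When $u(0)=u^\circ(m_0)$, the point $m(s)$ depends continuously on $(s,m_0)$.
\item If every species starts at its equilibrium without interactions, $(1+\sqrt{1+4\lambda})/2$, then the solution is global and $u(t_0+\cdot)$ satisfies \eqref{eq:track} for some $\varepsilon$-orbit.
\end{enumerate}
\end{theorem}

None of the parameters depends on $n$. In particular, the set of initial states in (2) has macroscopic size.

The two theorems share one mechanism. A species in a small community perturbs a large community, and the perturbation returns to it through the correlated reciprocal entries. Its self-regulation changes by an amount proportional to the surviving fraction of the large community. That fraction depends in turn on the abundances in the small communities. By combining large communities with correlations of both signs, one can give this dependence any shape.

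\subsection{Example}

Uniqueness already fails for two communities of equal size with $r=\one$, which is the setting of the applications in \cite{cg}. For small $c>0$, take
\[
S=\begin{pmatrix}0&c^2/2\\8&2v\end{pmatrix},\qquad R=\begin{pmatrix}0&-1\\-1&0\end{pmatrix}.
\]
With $t=p_1^{-1/2}$ and $x=c^2p_2/4$, the block equations read
\[
\delta_1=1+\frac{c}{\delta_2}\Phi\Big(\frac{c}{2\sqrt x}\Big),\quad
\delta_2=1+\frac{c\,\Phi(t)}{\delta_1},\quad
p_1=\frac{\E(\sqrt x\,\xi+c/2)_+^2}{\delta_2^2},\quad
x=\frac{c^2f(p_1)}{\delta_1^2}+vp_1 .
\]
For $t$ in a compact subset of $(0,\infty)$, the first three equations determine $(\delta_1,\delta_2,x)$ near $(1,1,2p_1)$ as a smooth function of $(t,c)$. The fourth becomes
\[
v=2+c\,\big(4\Phi(t)-2t/\sqrt\pi\big)+O(c^2).
\]
The function in parentheses is strictly concave on $\R_+$. It equals $2$ at $t=0$, exceeds $2.2$ at $t=1$, and tends to $-\infty$. Hence, for $v=2+2.1c$ and $c$ small, there are two nondegenerate solutions. They persist for nearby parameters in $\mathcal P_2$. Unlike Theorem~\ref{thm:states}, this computation says nothing about stability.

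\subsection{The general case under diagonal stability}

We now drop the block structure and the Gaussian assumption. We suppose that the following hold for constants $C,\nu,\kappa>0$ independent of $n$.
\begin{itemize}
\item[(A1)] $(\E|X_{ij}|^k)^{1/k}\le Ck^{\nu/2}$ for all $k\ge1$, and $r\in[1/C,C]^n$ is deterministic.
\item[(A2)] For some integers $k_n$ with $C(\log n)^{\max(\nu,1)}\le k_n\le n$, each row and each column of $V$ has at most $Ck_n$ nonzero entries, all at most $C/k_n$. Each row sum of $V$ is at least $1/C$.
\item[(A3)] For some deterministic diagonal matrices $D$ with diagonal entries in $[1/C,C]$, with high probability $\lambda_{\max}(\Sym(D\Sigma D^{-1}))\le1-\kappa$.
\end{itemize}
Assumptions (A1) and (A2) are essentially those of the AMP theorem of \cite{ghn2}. Assumption (A3) is diagonal stability in uniform form, and it ensures that $u^\star$ is defined with high probability.

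\begin{theorem}\label{thm:conj}
Let $\lambda=0$ and assume \textup{(A1)--(A3)}. For all large $n$, the system \eqref{eq:FP} has exactly one solution $(\delta,p)$. It satisfies $\delta>0$, and
\[
\boldsymbol d_2\big(\mu^{u^\star},\mu[\delta,p]\big)\xrightarrow[n\to\infty]{\PP}0 .
\]
\end{theorem}

For a Gaussian elliptic matrix with variance $s^2/n$ and correlation $\rho$, (A3) holds when $2(1+\rho)s^2<1$, which is the range of \cite{ghn1}. In the Gaussian block model it holds whenever $\max s_{kl}^2<1/4$, which includes the condition $\|S\|_\infty<1/8$ of \cite{cg}. By Theorem~\ref{thm:states}, uniqueness is lost if $1-\kappa$ is replaced in (A3) by any number larger than $1$. Indeed, the weights $D$ used in its proof are deterministic and do not depend on $n$.

\section{Applications}\label{sec:appl}

\subsection{Effect of the correlation profile}

The third application in \cite{cg} finds a feedback created by variances alone. Such a feedback never produces a second solution of \eqref{eq:FP}, however strong the interactions are. If $\cV=0$, then $\delta=\one$, and $q=f(p)>0$ solves $q=f(Vq)$. The function $f$ is increasing, and $f(\theta p)<\theta f(p)$ for $\theta>1$. If two solutions had $\theta=\max_iq_i/q_i'>1$, we would get $q\le f(\theta Vq')<\theta q'$, a contradiction. Correlations are therefore necessary for assertion (1) of Theorem~\ref{thm:states} when $Q\ge2$.

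\subsection{Cyclic dominance between three communities}

Let $d=3$. Choose a smooth inward-pointing $F$ with the periodic orbit
\[
m_k(s)=\tfrac32+\tfrac14\cos(s-2\pi k/3),\qquad k=1,2,3,
\]
such that $F$ has angular speed one in a thin solid torus around this orbit and points strictly into that torus. For small $\varepsilon$, every $\varepsilon$-orbit that starts in the torus stays in it and winds around it forever. At the phase $2\pi k/3$, coordinate $k$ of the periodic orbit exceeds the other two by $3/8$.

Theorem~\ref{thm:dyn} thus gives, for each small $\lambda>0$, an open set of profiles with the following behavior. From a macroscopic set of initial states, communities $1$, $2$ and $3$ dominate in turn, forever. At each turn the mean abundance of the leader, averaged over one unit of time, exceeds those of the other two by at least $L/4$. The remaining $K-3$ communities mediate the cycle.

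\subsection{Chaotic itineraries}

Again let $d=3$. Choose a smooth inward-pointing $F$ containing the suspension of a Smale horseshoe. Its return map stretches two disjoint horizontal strips $\mathcal Q_0,\mathcal Q_1$ of a square strictly across the square. Apply Theorem~\ref{thm:dyn} with $\varepsilon$ small. Then, with high probability, every sequence $(\sigma_k)\in\{0,1\}^{\mathbb N}$ is realized by a solution of \eqref{eq:LV}, in the sense that the $k$-th return of its curve $m$ lies in $\mathcal Q_{\sigma_k}$ for all $k$.

This follows from the crossing argument of \cite{ky}. Start from the states $u^\circ(m_0)$, with $m_0$ on a vertical segment of the square. An $\varepsilon$-orbit through a point of a strip returns transversally, within $O(\varepsilon)$ of the exact return. Successive returns therefore depend continuously on $m_0$. Suppose that the $k$-th returns of a compact interval of parameters form a path in the square joining its bottom and top. On a subinterval this path crosses $\mathcal Q_{\sigma_k}$. On a smaller one, the next returns again form a path in the square joining its bottom and top. The resulting nested intervals have a common point.

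\section{Discussion}\label{sec:disc}

Under uniform diagonal stability and (A1)--(A2), the profiles determine one equilibrium and one abundance distribution. Over the class of all profiles, the threshold cannot be raised. Just above it, the equations can have many solutions that all describe stable states, so the outcome depends on the history of the ecosystem. A numerical solution of \eqref{eq:FP} outside the diagonally stable regime should therefore not be assumed to be the only relevant one.

The threshold is sharp for the class of profiles, and need not be sharp for a given profile. Homogeneous systems, for example, are predicted to keep a unique attracting equilibrium beyond it \cite{bunin}. Theorems~\ref{thm:states} and~\ref{thm:dyn} are existence results for Gaussian entries. Their profiles form open sets but are very heterogeneous: the observed communities are a small fixed fraction of the species, and $K$ depends on the target and on the accuracy.

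In Theorem~\ref{thm:dyn} the immigration rate can be arbitrarily small, but it must be positive, and the profiles depend on it. Without immigration, a species that has declined for a long time needs a comparable time to recover, and our estimates do not control this memory. We do not know whether an analogue of the theorem holds for $\lambda=0$.

\appendix

\section{Proof of Theorem~\ref{thm:conj}}\label{app:conj}

\subsection{Existence and uniqueness for the fixed-point equations}

Let $W=(w_{ij})=(V+V^\top+2\cV)/4$. This symmetric nonnegative matrix is, off the diagonal, the variance profile of $\Sym\Sigma$. Condition \eqref{eq:lehner} below has the form of Lehner's formula for a spectral edge \cite{lehner}. The equation and the side condition in Step~1 are those of the extraspectral Dyson equation of \cite{ekr}. We write $\spr$ for the spectral radius and $\|\cdot\|_\infty$ for the maximum norm and its operator norm.

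\begin{proposition}\label{prop:FP}
Suppose that $\kappa>0$ and that some $\theta\in(0,\infty)^n$ satisfies
\begin{equation}\label{eq:lehner}
1/\theta+W\theta\le(1-\kappa)\one .
\end{equation}
Then \eqref{eq:FP} has exactly one solution. It satisfies $\delta\ge\kappa$, and $\|\delta\|_\infty$, $\|p\|_\infty$ are bounded in terms of $\kappa$, $\|r\|_\infty$, $\|V\|_\infty$ and $\|V^\top\|_\infty$.
\end{proposition}

\begin{proof}
We first record an inequality. If $a\in\R_+^n$ and $y_{ij}\ge0$ satisfy $\sum_jv_{ij}y_{ij}^2\le a_i$ for all $i$, then
\begin{equation}\label{eq:key}
\sum_{i,j}|v_{ij}+c_{ij}|\,y_{ij}\sqrt{a_j}\le(1-\kappa)\sum_ia_i .
\end{equation}
Indeed, $c_{ij}^2\le v_{ij}v_{ji}$ gives $(v_{ij}+c_{ij})^2\le4v_{ij}w_{ij}$. By Cauchy--Schwarz, the left side is at most
\[
2\sum_i\sqrt{a_i(Wa)_i}\le\sum_i\big(a_i/\theta_i+\theta_i(Wa)_i\big)=\sum_ia_i\,(1/\theta+W\theta)_i .
\]

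\emph{Step 1: the equation for $\delta$.} Fix $g\in(0,1]^n$. Call $\delta\in(\R\setminus\{0\})^n$ \emph{admissible} for $g$ if
\[
\delta=\one-\cV(g/\delta)\quad\text{and}\quad\spr(GV)<1,\qquad\text{where }G=\diag(g/\delta^2).
\]
For such $\delta$, put $\chi=g/\delta$ and $\mathcal G=\sum_{k\ge0}(GV)^kG$. The $l$-th column $a$ of $\mathcal G$ satisfies $a=G(Va+\mathbf e_l)$, where $\mathbf e_l$ is the basis vector. Since $\chi_i^2\le G_{ii}$, we may use $y_{ij}=|\chi_i|\sqrt{a_j}$ in \eqref{eq:key}. Moreover,
\[
\sum_{i,j}(v_{ij}+c_{ij})\chi_ia_j=\sum_i\delta_ia_i-\chi_l+\sum_j(1-\delta_j)a_j=\sum_ia_i-\chi_l .
\]
Hence $\kappa g_l/\delta_l^2\le\kappa\sum_ia_i\le g_l/\delta_l$. It follows that $\delta\ge\kappa$ and that the column sums of $\mathcal G$ are at most $\kappa^{-2}$. Replacing $V$ by $V^\top$ preserves the hypotheses and transposes $\mathcal G$. Therefore
\begin{equation}\label{eq:apriori}
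\kappa\le\delta\le1+\|\cV\|_\infty/\kappa,\qquad\|\mathcal G\|_\infty\le\kappa^{-2}.
\end{equation}

Let $\delta,\delta'$ be admissible for $g$. Then $\delta-\delta'=\mathcal N(\delta-\delta')$, where $\mathcal N=\cV\diag(g/(\delta\delta'))$. We have $|\mathcal N_{ij}|^2\le(VG)_{ij}(V^\top G')_{ij}$. By Cauchy--Schwarz over paths,
\[
|(\mathcal N^k)_{ij}|^2\le\big((VG)^k\big)_{ij}\big((V^\top G')^k\big)_{ij}\longrightarrow0 .
\]
So $\delta=\delta'$. The same estimate shows that $I-\cV G$, the Jacobian of the equation, is invertible.

Consider the set of $t\in(0,1]$ for which $tg$ has an admissible vector. By the implicit function theorem it is open and contains all small $t$. It is closed in $(0,1]$, because the bounds \eqref{eq:apriori} pass to the limit and convergence of the series $\mathcal G$ forces $\spr(GV)<1$. Thus every $g$ has exactly one admissible vector $\delta(g)$, and it depends continuously on $g$.

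\emph{Step 2: existence.} Let $f_1(p)=\E(\sqrt p\,\xi+r)_+$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
f=p\gamma+rf_1,\qquad\text{and also}\qquad r\le f_1\le r+\sqrt p,\quad\tfrac12\le\gamma\le1 .
\end{equation}
For $q\in\R_+^n$, set $p=Vq$, form $\delta$ and $\mathcal G$ from $g=\gamma(p)$, and map $q$ to $\mathcal G(rf_1(p)/\gamma(p))$. This map is continuous. By \eqref{eq:apriori}, its values are nonnegative and at most
\[
2\kappa^{-2}\|r\|_\infty\big(\|r\|_\infty+\sqrt{\|V\|_\infty\|q\|_\infty}\big).
\]
It therefore preserves a large cube, and Brouwer's theorem gives a fixed point. At this point $q=GVq+rf_1/\delta^2=f(p)/\delta^2$, so $(\delta,p)$ solves \eqref{eq:FP} and obeys the stated bounds.

\emph{Step 3: uniqueness.} For any solution, $q=f(p)/\delta^2$ is positive and satisfies $GVq<q$ by \eqref{eq:stein}. So $\delta$ is admissible for $\gamma(p)$, and $\delta\ge\kappa$.

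Let $(\delta,p)$ and $(\delta',p')$ be two solutions. For $\sigma\in\prod_i[0,\sqrt{p_ip_i'}]$, let $(Z_i,Z_i')$ be centered Gaussian with variances $p_i,p_i'$ and covariance $\sigma_i$. Put $U=(Z+r)_+/\delta$ and $U'=(Z'+r)_+/\delta'$. By Cauchy--Schwarz, the continuous map $\sigma\mapsto V\,\E[UU']$ preserves the box. We take a fixed point. The covariance matrix of $(Z_i,Z_i')$ is then the sum over $j$ of $v_{ij}$ times the matrix of second moments of $(U_j,U_j')$.

Let $a_i=\E(U_i-U_i')^2$, $\chi=\gamma(p)/\delta$ and $\chi'=\gamma(p')/\delta'$. By Gaussian integration by parts, the orthogonal projection of $U_i-U_i'$ on the span of $Z_i,Z_i'$ is $\chi_iZ_i-\chi_i'Z_i'$. With $y_{ij}^2=\E(\chi_iU_j-\chi_i'U_j')^2$ we thus have
\[
\sum_jv_{ij}y_{ij}^2=\E(\chi_iZ_i-\chi_i'Z_i')^2\le a_i .
\]
The numbers $\Pi_{ij}=\E[(\chi_iU_j-\chi_i'U_j')(U_j-U_j')]$ satisfy $|\Pi_{ij}|\le y_{ij}\sqrt{a_j}$, and
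\begin{align*}
\sum_jv_{ij}\Pi_{ij}&=\E\big[(U_i-U_i')(Z_i-Z_i')\big],\\
\sum_ic_{ij}\Pi_{ij}&=a_j-\E\big[(U_j-U_j')(\delta_jU_j-\delta_j'U_j')\big].
\end{align*}
Now $Z+r-\delta U=-(Z+r)_-$, and this vanishes where $U>0$. Summing the two identities gives
\[
\sum_{i,j}(v_{ij}+c_{ij})\Pi_{ij}=\sum_ia_i+\sum_i\E\big[U_i(Z_i'+r_i)_-+U_i'(Z_i+r_i)_-\big]\ge\sum_ia_i .
\]
By \eqref{eq:key}, $a=0$. Hence $q=\E U^2=\E U'^2=q'$. It follows that $p=p'$ and $\delta=\delta'$.
\end{proof}

\subsection{From diagonal stability to the deterministic condition}

\begin{lemma}\label{lem:edge}
Assume \textup{(A1)--(A3)} with $D=I$ and $\kappa<1$. For all large $n$, \eqref{eq:lehner} holds with $\kappa/4$ in place of $\kappa$.
\end{lemma}

\begin{proof}
Define vectors $\mathsf m_0=\one$ and $\mathsf m_{k+1}=\sum_{l=0}^k\mathsf m_l\,W\mathsf m_{k-l}$, so that $\|\mathsf m_k\|_\infty\le(4\|W\|_\infty)^k$. The matrix $H=\Sym\Sigma$ has independent centered entries up to symmetry. It has $O(k_n)$ nonzero entries per row, with $k$-th absolute moments $O(k_n^{-k/2})$. In Wigner's expansion over closed walks, only the walks that traverse each edge of a tree twice contribute at leading order. So, for fixed $k$ and uniformly in $i$,
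\[
\E(H^{2k})_{ii}=\mathsf m_{k,i}+o(1),\qquad\E(H^{2k+1})_{ii}=o(1).
\]

Take any indices $i_n$, and a subsequence along which all these moments converge. The expected spectral measure of $H$ at $\mathbf e_{i_n}$ then converges to a symmetric, compactly supported law. By (A3) this law gives no mass to $(1-\kappa,\infty)$. Hence $\limsup_n\|\mathsf m_k\|_\infty\le(1-\kappa)^{2k}$ for every $k$.

Let $z=1-\kappa/2$ and $\theta=\sum_{k\le k_0}z^{-2k-1}\mathsf m_k\ge\one$. In the product $\theta\,W\theta$, the terms whose two indices sum to less than $k_0$ add up to $z\theta-\one$. The upper limit of the maximum norm of the other terms is at most a constant times $\sum_{k\ge k_0}(k+1)((1-\kappa)/z)^{2k}$. For large $k_0$ this is less than $\kappa/4$. Dividing by $\theta$ gives $1/\theta+W\theta\le z+\kappa/4$ for large $n$.
\end{proof}

\subsection{Asymptotics of the empirical measure}

Approximating the equilibrium by AMP is the method of \cite{ahmn,hachem,ghn1}. The stationary initialization is borrowed from \cite{bolt}. The next lemma does not use (A3).

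\begin{lemma}\label{lem:amp}
Assume \textup{(A1)} and \textup{(A2)}. Let $(\delta,p)$ solve \eqref{eq:FP}, with $\delta>0$ and with $\delta$, $1/\delta$, $p$ bounded uniformly in $n$. There are random vectors $u^{(t)},\epsilon^{(t)}$, $t\ge1$, and numbers $\bar\epsilon_t\to0$ such that, for each $t$,
\[
u^{(t)}=(r+\Sigma u^{(t)}-\epsilon^{(t)})_+,\qquad n^{-1/2}|\epsilon^{(t)}|\le\bar\epsilon_t+o_\PP(1),\qquad\boldsymbol d_2\big(\mu^{u^{(t)}},\mu[\delta,p]\big)\xrightarrow{\PP}0 .
\]
In the block model, the last convergence also holds within each community.
\end{lemma}

\begin{proof}
Let $q=f(p)/\delta^2$, $u^{(0)}=\sqrt q$ and $x^1=\Sigma u^{(0)}$. For $t\ge1$ set
\[
u^{(t)}=(x^t+r)_+/\delta,\qquad x^{t+1}=\Sigma u^{(t)}-(1-\delta)u^{(t-1)} .
\]
Define centered Gaussian sequences $(Z_i^t)_{t\ge1}$ by
\[
\E[Z^{t+1}Z^{s+1}]=V\,\E[U^tU^s],\qquad U^0=\sqrt q,\quad U^t=(Z^t+r)_+/\delta .
\]
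By induction, $\E(Z^t)^2=p$ for all $t$.

The recursion for $x^t$ is the AMP algorithm of \cite[Definition~2.1]{ghn2} for the matrix $\Sigma\diag(1/\delta)$, the activation $(x+r)_+$ and the initial vector $\sqrt{f(p)}-r\ge0$. Indeed, its Onsager coefficient is $\delta^{-1}\cV(\gamma/\delta)=(1-\delta)/\delta$. Theorem~2.1 of \cite{ghn2} requires the moment and profile conditions in (A1)--(A2), bounded deterministic initial and parameter vectors, and a nondegenerate Lipschitz activation bounded away from zero at the initial vector. These hold here. It states that, for bounded deterministic weights $\beta_i$ and every pseudo-Lipschitz function $\varphi$ of order two,
\begin{equation}\label{eq:SE}
\frac1n\sum_i\beta_i\big\{\varphi(r_i,x_i^1,\dots,x_i^t)-\E\varphi(r_i,Z_i^1,\dots,Z_i^t)\big\}\xrightarrow{\PP}0 .
\end{equation}

Divide the range of $\delta$ into short intervals and use their indicators as weights. Then \eqref{eq:SE} shows that $\int\varphi\,d\mu^{u^{(t)}}-\int\varphi\,d\mu[\delta,p]\to0$ in probability for pseudo-Lipschitz $\varphi$. The measures $\mu[\delta,p]$ form a relatively compact family for $\boldsymbol d_2$, so the Wasserstein convergence follows. Indicators of communities give the blockwise version.

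The identity in the statement holds with
\[
\epsilon^{(t)}=x^{t+1}-x^t+(1-\delta)(u^{(t-1)}-u^{(t)}),
\]
because $r+\Sigma u^{(t)}-\epsilon^{(t)}=u^{(t)}-(x^t+r)_-$. To bound it, let $d^t=\E(U^t-U^{t-1})^2$, so that $\E(Z^{t+1}-Z^t)^2=Vd^t$. A centered Gaussian pair with equal variances satisfies
\[
\E(\phi(Z)-\phi(Z'))^2\le\E\phi'(Z)^2\;\E(Z-Z')^2
\]
for Lipschitz $\phi$, by Hermite expansion and the inequality $1-\rho^k\le k(1-\rho)$ on $[-1,1]$. Hence $d^{t+1}\le GVd^t$, with $G=\diag(\gamma/\delta^2)$. By \eqref{eq:stein} and the uniform bounds, $GVq\le(1-c)q$ for some $c>0$ independent of $n$. Since $d^1\le4q$, we get $d^t\le4(1-c)^{t-1}q$. The bound on $\epsilon^{(t)}$ now follows from \eqref{eq:SE}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conj}]
The substitution $(V,\cV,r,\delta,p)\mapsto(D^2VD^{-2},\cV,Dr,\delta,D^2p)$ preserves \eqref{eq:FP}. Lemma~\ref{lem:edge} and Proposition~\ref{prop:FP}, applied to $D\Sigma D^{-1}$, give existence, uniqueness and the bounds needed in Lemma~\ref{lem:amp}.

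Let $\Delta u=u^\star-u^{(t)}$. Since $(a_+-b_+)^2\le(a_+-b_+)(a-b)$, we have $(\Delta u)^2\le\Delta u\,(\Sigma\Delta u+\epsilon^{(t)})$ coordinatewise. Multiply by $D_{ii}^2$ and sum. On the event in (A3), this gives $\kappa|D\Delta u|\le|D\epsilon^{(t)}|$. Finally, $\boldsymbol d_2(\mu^{u^\star},\mu^{u^{(t)}})\le n^{-1/2}|\Delta u|$. Let $n\to\infty$ and then $t\to\infty$.
\end{proof}

\section{Construction of the profiles}\label{app:constr}

\subsection{The response of a community}

A species in a constant field $h$ has the non-invadable equilibrium
\[
\psi(h)=\tfrac12\big(1+h+\ell(h)\big),\qquad\ell(h)=\sqrt{(1+h)^2+4\lambda}.
\]
Put $\ell_0=\ell(0)$ and $\gamma_\lambda(p)=\E\psi'(\sqrt p\,\xi)$. For $\lambda=0$ we have $\psi(h)=(1+h)_+$ and $\gamma_0=\gamma$. In general $\gamma_\lambda(0)=\frac12(1+1/\ell_0)\in(\frac12,1]$, and $1/\gamma_\lambda(0)\le1+\lambda$.

The next lemma is a version of ridge approximation \cite{llps} without bias terms. Its proof uses Wiener's Tauberian argument.

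\begin{lemma}\label{lem:dense}
The functions $m\mapsto\gamma_\lambda(|bm|^2)$, $b\in(0,\infty)^d$, span a dense subspace of $C([0,3]^d)$ and of $C^1([1,2]^d)$.
\end{lemma}

\begin{proof}
The function $\psi'$ is the distribution function of a probability measure $\pi$. So
\[
g(s):=\gamma_\lambda(e^s)=\int\Phi(-he^{-s/2})\,\pi(dh).
\]
Hence $g'$ is continuous and integrable, vanishes at $\pm\infty$, and has integral $\frac12-\gamma_\lambda(0)\ne0$. Suppose that a finite signed measure on a half-line $(-\infty,s_0]$ annihilates all translates of $g'$. Its Fourier transform vanishes near $0$ and is the continuous boundary value of a function holomorphic in a half-plane. The measure is therefore zero.

By the Hahn--Banach theorem, the translates of $g'$ span a dense subspace of $C(I)$ for each compact interval $I$. Also $g(\cdot+t)\to\gamma_\lambda(0)\neq0$ in $C^1(I)$ as $t\to-\infty$. So the translates of $g$ span a dense subspace of $C^1(I)$.

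They also span a dense subspace of $C([-\infty,s_0])$. Indeed, a measure that annihilates them annihilates the translates of $g'$, by differentiation. It is then concentrated at $-\infty$, and it vanishes because $g(-\infty)\ne0$.

Rescaling $b$ translates the argument of $g$. In both spaces of the statement, the closed span thus contains $|bm|^{2k}$ for all $b$ and all $k\ge0$. These functions span the polynomials in $m_1^2,\dots,m_d^2$, which are dense.
\end{proof}

\subsection{The reference model}

Communities $1,\dots,d$ have $M$ species each, and we call them \emph{keystones}. The other communities, indexed by $j$, have $N$ species each, with $M=\beta N$ for a small rational $\beta$.

From now on, the norm $\|\cdot\|$ on a community is the root mean square of the coordinates, and squared norms add over communities. Inner products, adjoints and operator norms refer to these norms. Let $\cY=(\R^M)^d$ be the keystone space. We identify $\R^d$ isometrically with its block-constant vectors, write $P$ for the orthogonal projection onto them, and put $\nn(y)=(\|y_1\|,\dots,\|y_d\|)$.

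Let $G_j$ be independent $N\times dM$ matrices with independent standard normal entries. Put $\Gamma_j=G_j/\sqrt M$, so that $\Gamma_j^*=(\sqrt M/N)G_j^\top$. Given $a_j\in\R^d\setminus\{0\}$ and $b_j\in\R_+^d$, define
\[
B_jy=\Gamma_j(b_jy),\qquad A_jx=a_j\,\Gamma_j^*x .
\]
Write a state as $u=(Ly,(x_j)_j)$ with $y\in\cY$, and define $\Sigma^0$ by
\[
\Sigma^0u=\Big(\sum_jA_jx_j,\ (B_jy)_j\Big).
\]
This is a Gaussian block matrix whose parameters $(S^0,R^0)$ lie in the closure of $\mathcal P_K$. The only possibly nonzero coefficients of its block equations are, for keystones $k$,
\begin{equation}\label{eq:coef}
V_{jk}=\frac{b_{jk}^2}{L^2},\qquad V_{kj}=\beta a_{jk}^2,\qquad\cV_{kj}=\frac{a_{jk}b_{jk}}L,\qquad\cV_{jk}=\beta\,\frac{a_{jk}b_{jk}}L .
\end{equation}
Gaussian integration by parts gives $\E A_j\psi(B_jy)=a_jb_j\gamma_\lambda(|b_j\nn(y)|^2)\,y$ for deterministic $y$. Thus
\begin{equation}\label{eq:mean}
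\E\sum_jA_j\psi(B_jy)=\big(L-\widehat\Delta(\nn(y))\big)y,\qquad\widehat\Delta(m):=L\one-\sum_ja_jb_j\gamma_\lambda(|b_jm|^2).
\end{equation}

Let a target function $\Delta$ with values in $\R^d$ and a tolerance $\eta_1>0$ be given, in one of the two norms of Lemma~\ref{lem:dense}. We use two kinds of large communities.
\begin{itemize}
\item \emph{Sensors.} By Lemma~\ref{lem:dense}, choose finitely many pairs $(a_j,b_j)$ such that $\Delta^{\rm s}(m)=-\sum_{\rm sensors}a_jb_j\gamma_\lambda(|b_jm|^2)$ is within $\eta_1$ of $\Delta$.
\item \emph{Buffers.} For each keystone $k$, add one community with $b_j=b\,\mathbf e_k$ and $a_j=\frac{L}{b\gamma_\lambda(0)}\mathbf e_k$, where $b>0$ is a scalar.
\end{itemize}
Then $\widehat\Delta_k-\Delta^{\rm s}_k=L\big(1-\gamma_\lambda(b^2m_k^2)/\gamma_\lambda(0)\big)$, which tends to $0$ in both norms as $b\to0$. We always take $b$ so small that $\widehat\Delta$ is within $2\eta_1$ of $\Delta$.

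The parameters are chosen in the order
\[
\eta_1,\quad\text{sensors},\quad L\text{ large},\quad b\text{ small},\quad\eta\text{ small},\quad\beta\text{ small},\quad\mathcal O,
\]
where $\eta\le\min(1,\eta_1)$ is the tolerance of the next lemma. Constants $C_1$ may depend on the sensors but not on later choices. Constants $C_2$ may also depend on $L$ and $b$.

\begin{lemma}\label{lem:good}
Fix the sensors, $L$, $b$, numbers $\eta,\theta>0$ and a finite set $\mathcal M\subset[1,2]^d$. For every small enough $\beta$ there is a neighborhood of $(S^0,R^0)$ on which $\Sigma$ can be coupled with $\Sigma^0$ so that the following hold with high probability, for all $j$.
\begin{itemize}
\item[(E1)] $\|\Gamma_j^*\Gamma_j-I\|\le\eta$, and $E:=\Sigma-\Sigma^0$ satisfies $\|E\|\le\eta$.
\item[(E2)] $\sum_jA_j\psi(B_jy)$ is within $\eta$ of $(L-\widehat\Delta(\nn(y)))y$ for all $\|y\|\le3\sqrt d$.
\item[(E3)] $\|\varsigma\,\Gamma_jv\|\le(2\|\varsigma\|^{1/2}+\eta)\|v\|$ for all $v$ and all vectors $\varsigma$ with $\max_i|\varsigma_i|\le1$.
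\item[(E4)] For $m\in\mathcal M$, the operator $A_j\one_{\{1+B_jm>0\}}B_j$ and the proportion of coordinates with $|1+B_jm|\le2\theta$ are within $\eta$ of their expectations.
\end{itemize}
\end{lemma}

\begin{proof}
We use standard Gaussian matrix bounds and Bernstein's inequality \cite{ver}. With high probability the singular values of $\Gamma_j$ are within $2\sqrt{d\beta}$ of $1$.

For $k<l$, write the $(k,l)$ and $(l,k)$ blocks of $\sqrt n\,\Sigma$ as $s_{kl}Y$ and $s_{lk}(\rho_{kl}Y^\top+\sqrt{1-\rho_{kl}^2}\,Y')$, with independent standard Gaussian matrices $Y,Y'$. Use the same $Y,Y'$ for $\Sigma^0$. Their Euclidean operator norms are $O(\sqrt n)$ with high probability, and the diagonal blocks of $\Sigma$ have norm $O(s_{kk})$. For fixed $\beta$, this gives (E1) on a small neighborhood.

Let $\phi(h,s_1,s_2)$ be measurable, with $\phi(\cdot,0,0)$ bounded, and pseudo-Lipschitz of order two in $(s_1,s_2)$ uniformly in $h$. Fix $y$, and let $v,w$ range over a fixed ball of $\cY$. The average of the coordinates of $\phi(\Gamma_jy,\Gamma_jv,\Gamma_jw)$ is a mean of $N$ independent, uniformly subexponential variables. It deviates from its expectation by a given amount with probability at most $2e^{-cN}$. When $\|\Gamma_j\|\le2$, the average and its expectation are Lipschitz in $(v,w)$, and a net of fixed mesh has $e^{O(\beta N)}$ points. For small $\beta$, the deviation is therefore uniformly as small as we wish, with high probability.

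The choice $\phi=s_1\psi(s_2)$ gives (E2). The choices $\one_{\{1+h>0\}}s_1s_2$ and $\one_{\{|1+h|\le2\theta\}}$ give (E4). For (E3), take $\bar s$ with $\E(|\xi|-\bar s)_+^2\le\eta^2/2$, and use $\min(|s_1|,\bar s)^4$ and $(|s_1|-\bar s)_+^2$. For every unit vector $v$, $|\Gamma_jv|$ is then the sum of a vector with mean fourth power at most $4$ and a vector of norm at most $\eta$. H\"older's inequality gives (E3).
\end{proof}

We let $\mathcal O$ be the intersection of $\mathcal P_K$ with such an open neighborhood, and we work on the event of Lemma~\ref{lem:good}. Note that (E3) extends to complex $v$ and $\varsigma$.

\subsection{The stability index}

Conjugate $\Sigma$ by the diagonal matrix equal to $1$ on keystones, $\sqrt L$ on sensors and $L/(b\sqrt{\gamma_\lambda(0)})$ on buffers. The sensor blocks of $\Sigma^0$ then have total norm at most $C_1/\sqrt L$. The buffer blocks become a direct sum of $d$ operators, each of norm at most $(1+\eta)/\sqrt{\gamma_\lambda(0)}$. Since $\|\cdot\|$ is a diagonally weighted Euclidean norm,
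\[
\Lambda(\Sigma)\le(1+\eta)\sqrt{1+\lambda}+C_1/\sqrt L+C_2\eta .
\]
For $\lambda\le\varepsilon$, large $L$ and small $\eta$, this is at most $1+\varepsilon$, as both theorems claim.

\section{Proof of Theorem~\ref{thm:states}}\label{app:states}

Here $\lambda=0$. After decreasing $\varepsilon$, we may assume that the points $m^a$ are more than $2\varepsilon$ apart. Choose a smooth $\Delta$ on $[1,2]^d$ that equals the constant vector $1/m^a$ near each $m^a$, and approximate it in $C^1$.

Fix $a$. If $\eta_1$ is small, $\one-\widehat\Delta(m)m$ has a nondegenerate zero $\hat m$ within $\varepsilon/2$ of $m^a$, in the region where $\Delta$ is constant. Let $\mathcal M$ consist of these $Q$ zeros. The operator
\[
\mathcal J=\E\sum_{\rm sensors}A_j\one_{\{1+B_j\hat m>0\}}B_j
\]
is the derivative of $y\mapsto-\Delta^{\rm s}(\nn(y))y$ at $\hat m$. For small $\eta_1$ it is within $1/10$ of multiplication by $-1/m^a$. So, for $L\ge1$,
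\begin{equation}\label{eq:J}
\|LI+\mathcal J\|\le L-\tfrac25,\qquad\|\mathcal J\|\le2 .
\end{equation}

Set $\hat u=(L\hat m,(\psi(B_j\hat m))_j)$. Let $\mathcal B$ be the closed ball of radius $\varrho\le\varepsilon/2$ around $\hat u$. The radius $\varrho$ is chosen after $b$ and before $\eta$. Below, $o(1)$ denotes a quantity that tends to $0$ with $(\varrho,\eta)$, uniformly in $\beta$ and $n$.

\subsection{A resolvent bound}

For $u,u'\in\mathcal B$, write $\phi=\one+\Sigma u$ and $\phi'=\one+\Sigma u'$. We consider diagonal matrices $D$ of two kinds.
\begin{itemize}
\item[(a)] $D_{ii}$ is the slope of $s\mapsto s_+$ between $\phi_i$ and $\phi_i'$, or $\one_{\{\phi_i>0\}}$ if these coincide. In this case put $z=0$.
\item[(b)] $u'=u$, $\operatorname{Re}z\ge0$, and $D_{ii}=\phi_i/(\phi_i+z)$ if $\phi_i>0$, while $D_{ii}=0$ otherwise.
\end{itemize}
In both cases $|D_{ii}|\le1$. We claim that the parameters can be chosen so that
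\begin{equation}\label{eq:res}
\|(I-D\Sigma)^{-1}\|\le C_2\quad\text{for all such }D.
\end{equation}
Let $D_0$ and $D_j$ be the blocks of $D$ on $\cY$ and on community $j$. Put $\mathcal T=\sum_jA_jD_jB_j$ and $\zeta=1/(1+z)$. On community $j$, both $\phi$ and $\phi'$ are within $o(1)$ of $1+B_j\hat m$ in norm.

\emph{Sensors.} Their contribution to $\mathcal T$ always has norm at most $C_1$. Suppose that $|z|\le\theta^2$, with $\theta<1$. Then $D_{ii}$ is within $\theta$ of $\one_{\{1+(B_j\hat m)_i>0\}}$, unless $|1+(B_j\hat m)_i|\le2\theta$ or one of $\phi_i,\phi_i'$ differs from $1+(B_j\hat m)_i$ by more than $\theta$. By (E4) and Markov's inequality, the proportion of exceptions is at most $C_1\theta+o(1)$. By (E3) and (E4), the contribution of the sensors is then within $C_1\theta^{1/4}+o(1)$ of $\mathcal J$.

Fix $\theta$ with $C_1\theta^{1/4}+2\theta^2\le1/10$. Then take $L$ so large that $L(1+\theta^4)^{-1/2}+C_1\le L-1$.

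\emph{Buffers.} In both cases $|D_{ii}-\zeta|\le|\phi_i-1|+|\phi_i'-1|$. For (b) with $\phi_i>0$, this follows from
\[
D_{ii}-\zeta=\frac{z(\phi_i-1)}{(\phi_i+z)(1+z)} .
\]
Since $\|B_j\hat m\|\le4b$, the diagonal of $D_j-\zeta I$ has root mean square at most $8b+o(1)$. By (E1) and (E3), the contribution of the buffers is within $C_1L\sqrt b+o(1)$ of $L\zeta I$. Choose $b$ so that $C_1L\sqrt b\le1/20$.

If $|z|\le\theta^2$, then \eqref{eq:J} gives
\[
\|L\zeta I+\mathcal J\|\le|\zeta|\,\|LI+\mathcal J\|+2|1-\zeta|\le L-\tfrac25+2\theta^2 .
\]
If $|z|>\theta^2$, then $|\zeta|\le(1+\theta^4)^{-1/2}$. In either case $\|\mathcal T\|\le L-1/5$ once $\varrho$ and $\eta$ are small. The Schur complement of $I-D\Sigma^0$ on $\cY$ is $I-L^{-1}D_0\mathcal T$, and its inverse has norm at most $5L$. So $\|(I-D\Sigma^0)^{-1}\|\le C_2$. Since $\|E\|\le\eta$, this proves \eqref{eq:res} for small $\eta$.

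\subsection{Existence and stability of the equilibria}

Let $\Psi(u)=u-(\one+\Sigma u)_+$. We have $\Psi(u)-\Psi(u')=(I-D\Sigma)(u-u')$ with $D$ of kind (a). Hence
\begin{equation}\label{eq:inj}
\|u-u'\|\le C_2\|\Psi(u)-\Psi(u')\|\qquad(u,u'\in\mathcal B).
\end{equation}
By invariance of domain, $\Psi(\mathcal B)$ contains the open ball of radius $\varrho/C_2$ around $\Psi(\hat u)$. By (E1), (E2) and the identity $\widehat\Delta(\hat m)\hat m=\one$, we have $\|\Psi(\hat u)\|\le C_2\eta$. For small $\eta$, $\Psi$ therefore has a zero $u^a\in\mathcal B$. It is a non-invadable equilibrium, and $\dist_L(u^a,m^a)\le\varepsilon$.

Let $\mathcal S$ be its support. The Jacobian is block triangular. Its eigenvalues are those of $\diag(u^a_{\mathcal S})(\Sigma_{\mathcal{SS}}-I)$, together with the invasion rates $\phi_i\le0$ for $i\notin\mathcal S$. An eigenvector of the first block with eigenvalue $z$, $\operatorname{Re}z\ge0$, extended by zero, would satisfy $v=D\Sigma v$ with $D$ of kind (b). This contradicts \eqref{eq:res}.

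For $i\notin\mathcal S$ we have $\phi_i=1+\Sigma_{i\mathcal S}(I-\Sigma_{\mathcal{SS}})^{-1}\one$. For each of the finitely many pairs $(i,\mathcal S)$, this is a nonzero rational function of $\Sigma$, and $\Sigma$ has a density. Almost surely, all invasion rates are thus strictly negative. This proves assertion (2).

\subsection{The corresponding solutions of the block equations}

Extend $\gamma$ and $f$ to $p<0$ by $1$ and $1+p$, so that both are $C^1$. Consider the block equations with the coefficients \eqref{eq:coef} at $\beta=0$, and write $m_k=1/(L\delta_k)$ for the keystones. The equations become
\[
p_k=0,\qquad\delta_j=1,\qquad p_j=|b_jm|^2,\qquad\widehat\Delta(m)=1/m .
\]
So $m=\hat m$ gives a nondegenerate solution. By the implicit function theorem, it persists as a solution $(\delta^a,p^a)$ when $\beta$ is small and $\mathcal O$ is close to $(S^0,R^0)$. We have $\delta^a>0$, and $p^a\ge0$ by the second equation. These solutions are distinct for distinct $a$, which proves assertion (1).

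Apply Lemma~\ref{lem:amp} to $(\delta^a,p^a)$. For fixed $\alpha$, the norms $\|\cdot\|$ and $n^{-1/2}|\cdot|$ are uniformly equivalent. On the keystones, $(1/\delta_k^a,p_k^a)$ is as close as we wish to $(L\hat m_k,0)$. So, for each large $t$, with high probability the keystone part of $u^{(t)}$ is within $\eta$ of $L\hat m$, and $\|\epsilon^{(t)}\|\le\eta$.

The identity $u^{(t)}=(\one+\Sigma u^{(t)}-\epsilon^{(t)})_+$ on the other communities then gives
\[
\|u^{(t)}-\hat u\|\le C_2\eta\,\big(1+\|u^{(t)}-\hat u\|\big).
\]
Thus $u^{(t)}\in\mathcal B$ if $\eta$ is small. By \eqref{eq:inj}, $\|u^{(t)}-u^a\|\le C_2\|\epsilon^{(t)}\|$. Letting $n\to\infty$ and then $t\to\infty$ proves assertion (3). \qed

\section{Proof of Theorem~\ref{thm:dyn}}\label{app:dyn}

\subsection{The comparison system}

The index was bounded in Appendix~\ref{app:constr}, and the condition $\lambda\le\varepsilon$ is not used again. Multiplying $F$ and $\varepsilon$ by a constant at most one, and changing $t_\star$ accordingly, we may assume that $|F|\le1/2$.

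Let $\Pi$ be the nearest-point projection onto $[1,2]^d$. On $[0,3]^d$ define
\[
\Delta(m)=\frac{\one-F(\Pi m)}{\Pi m}\ge\frac14,
\]
and extend $F$ by $F(m)=\one-\Delta(m)m$. Since $F$ points inward, there is $\varepsilon_0>0$ such that
\begin{equation}\label{eq:inward}
F_k(m)\ge2\varepsilon_0\ \text{ if }m_k\le1,\qquad F_k(m)\le-2\varepsilon_0\ \text{ if }m_k\ge2 .
\end{equation}
We approximate $\Delta$ in $C([0,3]^d)$.

Put $\mathcal F(y)=\one-\Delta(\nn(y))y$. As $\Delta$ is Lipschitz, there are constants $C_F$ and $\omega$ such that, for $m\in[0,2]^d$ and $\|v\|\le1$,
\begin{equation}\label{eq:mono}
\langle v,\mathcal F(m+v)-F(m)\rangle\le-\tfrac14\|v\|^2+C_F\|v\|\,|Pv|\le-\tfrac18\|v\|^2+\omega|Pv|^2 .
\end{equation}
Fix $\varrho\in(0,1]$ with $3\varrho\le\varepsilon$ and $\omega\varrho\le\min(\varepsilon,\varepsilon_0)$. Put $\varrho'=\varrho/(2\sqrt d)$. Constants $C_0$ depend only on $F,d,\lambda,\varrho$, so they are known before $\eta_1$ is chosen.

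Let $u=(Ly,(x_j)_j)$ be a positive solution of \eqref{eq:LV}. We attach to it a moving average $\hat y\in\cY$ and a curve $m\in\R^d$, which acts as an observer in the sense of control theory:
\begin{equation}\label{eq:aux}
\dot{\hat y}=\ell_0w,\qquad\dot m=\frac{\ell_0}L\big(F(m)+\omega Pv\big),\qquad\text{where }w=y-\hat y,\quad v=\hat y-m .
\end{equation}
Their initial values are specified at the end, and always $m(0)\in[\varrho',2]^d$. Define
\[
H_0=\frac L{2\ell_0}\|v\|^2+\langle\one,\ent(m,y)\rangle,\qquad H_j=\langle\one,\ent(\psi(B_j\hat y),x_j)\rangle,\qquad H=H_0+\Theta\sum_j|a_j|^2H_j .
\]
The weight $\Theta\ge1$ is fixed below and does not depend on $L$ or $b$.

Let $\bar H=\varrho^2L/(2\ell_0)$, and assume $H(0)<\bar H$. We work on the maximal time interval on which the solution exists and $H<\bar H$. There $\|v\|\le\varrho$. By \eqref{eq:inward}, $m$ stays in $[\varrho',2]^d$. It enters $[1,2]^d$ by the time $t_0=L/(\ell_0\varepsilon_0)$ and does not leave it afterwards. In particular $\nn(\hat y)\in[0,3]^d$.

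\subsection{The large communities}

Fix $j$. Coordinatewise, put
\[
h=B_j\hat y,\quad\psi=\psi(h),\quad\ell=\ell(h),\quad e=x_j-\psi,\quad z=\log(x_j/\psi),\quad\ent=e-\psi z,
\]
and $\mathsf d=e^2\big(1+\lambda/(x_j\psi)\big)$. We write $e_j$ for the vector $e$, and set $\cD_j=\langle\one,\mathsf d\rangle$.

The function $\psi$ satisfies $1+h-\psi+\lambda/\psi=0$, $\ell=\psi+\lambda/\psi\ge2\sqrt\lambda$ and $\psi'=\psi/\ell$. Therefore
\[
\frac{\dot x_j}{x_j}=-e\Big(1+\frac\lambda{x_j\psi}\Big)+B_jw+(Eu)_j,\qquad\dot\psi=\frac{\ell_0\psi}\ell\,B_jw .
\]
Since $\dot\ent=e\,\dot x_j/x_j-z\dot\psi$, we obtain
\begin{equation}\label{eq:hdot}
\dot\ent=-\mathsf d+\Big[e\Big(1-\frac{\ell_0}\ell\Big)+\frac{\ell_0\ent}\ell\Big]B_jw+e\,(Eu)_j .
\end{equation}

The logarithmic mean dominates the geometric mean, so $\mathsf d\ge e^2+\lambda z^2$. It follows that
\begin{equation}\label{eq:hd}
\ent\le ez\le\frac{\mathsf d}{2\sqrt\lambda},\qquad\frac\ent\ell\le\frac{|e|}\ell+|z|\le C_0\sqrt{\mathsf d}.
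\end{equation}
Together these give $\ent/\ell\le C_0\min(1,\sqrt\ent)\sqrt{\mathsf d}$. Since $\ell$ is $1$-Lipschitz, also $|1-\ell_0/\ell|\le C_0\min(1,|h|)$. The bracket in \eqref{eq:hdot} is thus at most $C_0\varsigma_j\sqrt{\mathsf d}$ in absolute value, where $\varsigma_j=\min(1,|h|+\sqrt\ent)$. Young's inequality yields
\[
\dot H_j\le-\tfrac12\cD_j+C_0\|\varsigma_jB_jw\|^2+\|Eu\|^2 .
\]

For a sensor, $|a_j|\,\|\varsigma_jB_jw\|\le C_1\|w\|$. For a buffer, $\|h\|\le6b$ and $H_j\le\bar H/|a_j|^2\le b^2$, so $\|\varsigma_j\|\le7b$. By (E3),
\[
|a_j|\,\|\varsigma_jB_jw\|\le2L\,(2\sqrt{7b}+\eta)\,\|w\|\le\|w\|
\]
when $b$ and $\eta$ are small. For every $j$ we therefore have
\begin{equation}\label{eq:Hj}
|a_j|^2\dot H_j\le-\tfrac12|a_j|^2\cD_j+C_1\|w\|^2+C_2\|Eu\|^2 .
\end{equation}
It is essential here that $C_1$ does not depend on $L$.

\subsection{The keystone communities}

The keystone equation is
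\[
\frac{\dot y}y=\one-Ly+\sum_jA_jx_j+(Eu)_0+\frac\lambda{Ly},
\]
where the index $0$ denotes the component in $\cY$. By (E2) at $\hat y$, it can be written
\[
\frac{\dot y}y=-Lw+\mathcal F(\hat y)+\mathcal R+\frac\lambda{Ly},\qquad\|\mathcal R\|\le C_0\eta_1+\Big\|\sum_jA_je_j\Big\|+\|Eu\| .
\]
Using $y-m=v+w$ and \eqref{eq:aux}, we find
\begin{align*}
\dot H_0={}&-L\|w\|^2+\Big[\langle v,\mathcal F(\hat y)-F(m)\rangle-\omega|Pv|^2\Big]+\langle w,\mathcal F(\hat y)\rangle+\langle v+w,\mathcal R\rangle\\
&+\Big[\frac\lambda L\langle\one,\one-m/y\rangle-\langle\dot m,\log(y/m)\rangle\Big].
\end{align*}

By \eqref{eq:mono}, the first bracket is at most $-\frac18\|v\|^2$. For the second, let $s=y/m$. We have $|\dot m|\le C_0/L$ and $\ent(m,y)\le2(s+|\log s|)$. For any constant $C$, the function $C|\log s|-\lambda/s$ is bounded above by a multiple of $1+s$. The second bracket is hence at most
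\[
-\frac1L\langle\one,\ent(m,y)\rangle+\frac{C_0}L(1+\|w\|).
\]
As $\|\mathcal F(\hat y)\|\le C_0$, Young's inequality gives, for $L\ge1$,
\begin{equation}\label{eq:H0}
\dot H_0\le-\frac{H_0}{8L}-\frac L2\|w\|^2+C_0\Big(\|\mathcal R\|^2+\frac1L\Big).
\end{equation}

\subsection{Conclusion}

We have $\|\sum_jA_je_j\|^2\le4K\sum_j|a_j|^2\cD_j$. Choose $\Theta$, in terms of $C_0$ and $K$, so that this term contributes at most $\frac\Theta4\sum_j|a_j|^2\cD_j$ to \eqref{eq:H0}. We also have
\[
\|Eu\|^2\le C_2\eta^2\Big(1+\|w\|^2+\sum_j\cD_j\Big).
\]
Adding \eqref{eq:H0} and $\Theta$ times the inequalities \eqref{eq:Hj}, we get for small $\eta$
\[
\dot H\le-\frac{H_0}{8L}-\frac\Theta8\sum_j|a_j|^2\cD_j-\Big(\frac L2-C_1\Big)\|w\|^2+C_0\Big(\eta_1^2+\frac1L\Big).
\]
By \eqref{eq:hd}, $\cD_j\ge2\sqrt\lambda\,H_j$. The ratio $\bar H/L=\varrho^2/(2\ell_0)$ does not depend on $L$. We can therefore choose first $\eta_1$ small and then $L$ large so that
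\begin{equation}\label{eq:final}
\dot H\le\frac{\bar H/2-H}{8L}-\frac L4\|w\|^2 .
\end{equation}

It follows that $H\le\max(H(0),\bar H/2)<\bar H$. A bound on $H$ confines $u$ to a compact subset of $(0,\infty)^n$. So the solution is global, and \eqref{eq:final} holds for all time. Integrating it over $[t,t+1]$ gives $\int_t^{t+1}\|w\|^2\le4\varrho^2$. Since $\dist_L(u,m)=\|v+w\|$,
\[
\int_t^{t+1}\dist_L(u(s),m(s))^2\,ds\le9\varrho^2\le\varepsilon^2 .
\]
Put $t_\star=L/\ell_0$, which exceeds any prescribed number when $L$ is large. By \eqref{eq:aux}, the curve $s\mapsto m(t_\star s)$ is an $\varepsilon$-orbit from the moment it lies in $[1,2]^d$.

It remains to check that $H(0)<\bar H$. For assertion (2), define
\[
u^\circ(m_0)=\big(Lm_0,\ (\psi(B_jm_0))_j\big),
\]
and take $\hat y(0)=m(0)=m_0$. Then $H(0)$ is at most a constant independent of $n$ times $\frac1n\sum_i\ent(u_i^\circ(m_0),u_i(0))$. So $H(0)<\bar H$ for a suitable $c$. The continuity statement is continuous dependence on initial data for \eqref{eq:LV} and \eqref{eq:aux}.

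For assertion (3), we have $u(0)=\psi(0)\one$. Take $\hat y(0)=0$ and $m(0)=\varrho'\one$. Then every $H_j(0)$ vanishes, and $H_0(0)\le\bar H/4+C_0\log L<\bar H$ for large $L$. The curve $m$ lies in $[1,2]^d$ from time $t_0$ on, which completes the proof. \qed

\end{document}
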